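# A fourth-root law for local incentives in collective intelligence

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarding accurate minorities can make a crowd wise, but it ties each person's reward to the votes of everyone else. We ask how far this dependence can be reduced. In the model of Mann and Helbing, an infinite population divides its attention among $n$ independent factors. We let each reward depend only on the outcome, the agent's vote and the votes of $k$ random peers. Minority rewards then need $k$ of order $n$. Among schemes that never pay more for a wrong vote than for a right one, order $n^{1/2}$ is necessary and sufficient. We construct a scheme for which order $n^{1/4}$ suffices: it attains any fixed accuracy below one, at every equilibrium of every problem with at most $n$ factors. We prove that no scheme gives this guarantee with a smaller exponent. For schemes that never favour a wrong vote on average over the choice of peers, worst-case equilibrium accuracy below this exponent tends to that of a coin toss.

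---

A group predicts well when its members know different things, and what they choose to know depends on how they are paid. Hong, Page and Riolo [1] modelled this choice and compared fixed rewards for accuracy with market rewards. Mann and Helbing [2] found that both leave most information unused in complex problems. They proposed paying only those who are right when the majority is wrong, and gave simulations and a local stability analysis showing near-perfect collective accuracy. Later work has treated sequential decisions [3], continuous predictions and layered voting [4].

Minority rewards, like the feedback rewards discussed in [4], refer to the opinion of the entire population. People are more often judged against a few others, such as the applicants on a shortlist or the analysts in one firm. Small comparison groups are standard in peer prediction, where the aim is to elicit information that agents already hold [5]. Random groups are also standard in evolutionary game theory, where expected payoffs are Bernstein polynomials [6] and one can ask how large a group is needed to produce given dynamics [7]. To our knowledge, no previous work determines how many peers are needed to keep a population's attention spread over many sources.

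Here we determine the exponent of this number, both for unrestricted schemes and for two natural subclasses. With $k$ peers, minority rewards can handle of order $k$ factors. We improve this to $k^4$, and show that the exponent four cannot be exceeded if arbitrarily high accuracy is to be guaranteed at every equilibrium of every problem up to a given size.

## Results

We use the model of [1, 2]. The factors $x_1,\dots,x_n$ are independent and uniform on $\{-1,1\}$. A *problem* is an outcome

$$Y=\operatorname{sign}(\psi),\qquad \psi=\sum_i\beta_ix_i,$$

where $\beta_i\ge0$ and $\psi$ is never zero. Zero coefficients can be made slightly positive without changing $Y$. In a *random problem*, as simulated in [2], the $\beta_i$ are independent and uniform on $[0,1]$.

A proportion $\rho_i$ of an infinite population attends to factor $i$ and votes $x_i$. The margin in favour of the truth, and the collective accuracy, are

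$$m=Y\sum_i\rho_ix_i,\qquad C=P(m>0)+\tfrac12P(m=0).$$

The proportion of correct votes is $z=(1+m)/2$.

Each agent is compared with $k\ge1$ peers drawn independently from the population. A *scheme* specifies her payment as an arbitrary function of whether she is right and of the number $j$ of peers who are right. Let the *premium* $b_j$ be the payment for being right minus the payment for being wrong. Averaged over the choice of peers, the premium is

$$f(m)=\sum_{j=0}^k b_j\binom kj z^j(1-z)^{k-j}.$$

Every real polynomial of degree at most $k$ arises in this way. An allocation $\rho$ is an *equilibrium* if every attended factor offers the greatest expected reward.

We call a scheme *fair* if all $b_j\ge0$, and *fair on average* if $f\ge0$ on $[-1,1]$. We consider three schemes in particular.

1. *Sampled minority rewards* pay a correct agent when fewer than half of her peers are correct: $b_j=\mathbf 1\{j<k/2\}$.
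2. *Lone-dissenter rewards* pay her only when all her peers are wrong: $b_j=\mathbf 1\{j=0\}$.
3. *Chebyshev rewards* are defined through the Chebyshev polynomial $T_{k+1}$ by
$$f(m)=\frac{1-T_{k+1}(1-2m)}{2(k+1)^2\,m}.$$

The first two are fair. The third is a Fejér kernel after a change of variable, and is fair on average. For $k=2$ its premiums $(b_0,b_1,b_2)$ are proportional to $(49,-7,1)$.

**Theorem 1 (sufficient numbers of peers).** *For every $\varepsilon>0$ there is a constant $K(\varepsilon)$ such that $C\ge1-\varepsilon$ at every equilibrium of every problem with at most $n$ factors, under each of the following:*

- *sampled minority rewards with $k\ge K(\varepsilon)\,n$;*
- *lone-dissenter rewards with $k\ge K(\varepsilon)\,n^{1/2}$;*
- *Chebyshev rewards with $k\ge K(\varepsilon)\,n^{1/4}$.*

The first rate is optimal for its scheme, and the second is optimal among fair schemes. This holds even for typical problems and the best equilibrium. For a fair scheme and an allocation, put

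$$B=\frac{\max_j b_j}{\tfrac12\mathbb E[f(m)+f(-m)]}\in[1,\infty].$$

This is at most twice the ratio of the largest premium to the mean premium.

**Theorem 2 (fair schemes).** *With probability tending to one, a random problem with $n$ factors has the following property. For every $k$, every fair scheme with $f\not\equiv0$, and every equilibrium,*

$$C\le\frac12+O\!\left(\Big(\frac{k\,\min\{k,\ln 2B\}}{n}\Big)^{1/12}\right),$$

*with an absolute implied constant. Thus $C\le\frac12+o(1)$ if $k=o(n^{1/2})$. Sampled minority rewards have $B\le4$, so for them this holds whenever $k=o(n)$.*

Chebyshev rewards pass the square-root barrier by using some negative premiums. Our main results show that their exponent is the limit.

**Theorem 3 (schemes that are fair on average).** *Fix $\alpha<1/4$ and $\varepsilon>0$, and let $n$ be sufficiently large. Every scheme with $k\le n^\alpha$ that is fair on average has an equilibrium with $C\le\frac12+\varepsilon$ on some problem with $n$ factors.*

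For this class, Theorems 1 and 3 give a sharp transition. With $k=\lfloor n^\alpha\rfloor$, the best accuracy that can be guaranteed tends to $1/2$ for $0<\alpha<1/4$, and to $1$ for $\alpha>1/4$. Dropping fairness altogether does not lower the exponent needed for near-perfect accuracy.

**Theorem 4 (all schemes).** *For every $\alpha<1/4$ there is an $\varepsilon(\alpha)>0$ such that the following holds for sufficiently large $n$. Every scheme with $k\le n^\alpha$ has an equilibrium with $C\le1-\varepsilon(\alpha)$ on some problem with at most $n$ factors.*

Theorems 1 and 2 are proved in Methods and Materials, and Theorems 3 and 4 in the Supplementary Information.

## Discussion

The three exponents have a common origin. When attention is spread over $n$ factors, the margin is of order $n^{-1/2}$. A successful scheme must distinguish a population that is wrong by this margin from one that is right by it. The majority of a sample resolves margins of order $k^{-1/2}$. The probability of unanimous error changes by a constant factor over margins of order $k^{-1}$.

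A polynomial that stays small on $[0,1]$ can change over a distance of order $k^{-2}$ at an endpoint of that interval. Chebyshev rewards place this endpoint at a tied vote. Their rapid growth on the other side does no harm, because it occurs only when the crowd is wrong.

These gains have a cost. By Theorem 2, a fair scheme that stays a fixed distance above chance on random problems needs $B\ge e^{\Omega(n/k)}/2$. Small comparison groups therefore require large, rare prizes. Like [2], we assume that agents respond to expected rewards. We do not bound the time or population size needed to learn those expectations.

Theorems 3 and 4 concern worst-case equilibria, whose stability we do not claim. The constant $\varepsilon(\alpha)$ in our proof of Theorem 4 is very small, and we do not know whether accuracy must fall to $1/2$ for unrestricted schemes. Theorem 4 also needs the scheme to face a range of problems. For random problems of one known size, a tuned unfair scheme succeeds with a single peer (see Methods and Materials). The fourth root is the price of a guarantee that holds without such knowledge.

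## Methods and Materials

### Terminology

For $S=\sum_i a_ix_i$, write $\sigma=\|a\|_2$. We use three standard facts.

- **(F1)** Any interval of length $\ell$ contains $S$ with probability at most $(\ell/2+2\|a\|_\infty)/\sigma$. This follows from the Berry–Esseen theorem.
- **(F2)** $\mathbb E|S|=\kappa\sigma+O(\|a\|_\infty)$, where $\kappa=\sqrt{2/\pi}$ [8, Chapter 5].
- **(F3)** If at least $L$ coefficients have $|a_i|\ge t$, then $P(|S|<t)\le L^{-1/2}$ [9].

### Evolutionary dynamics

An agent attending to factor $i$ is right when $Yx_i=1$. Her expected reward is therefore a term independent of $i$, plus $g_i/2$, where

$$g_i=\mathbb E[f(m)Yx_i]=\frac{\partial\Phi}{\partial\rho_i},\qquad \Phi=\mathbb EF(m),\qquad F(y)=\int_0^yf.$$

Multiplying $f$ by a positive constant preserves the equilibria. Payments that also depend on the sign of $Y$ or the order of the peers give nothing new, since averaging over these symmetries preserves expected rewards.

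The replicator equation is $\dot\rho_i=\frac12\rho_i(g_i-\sum_j\rho_jg_j)$. Suppose the factors form two groups, with equal coefficients within each group. Spread attention $t$ evenly over the first group and $1-t$ evenly over the second. Then $g_i$ is constant within each group, the difference between the two values is $\Phi'(t)$, and $\dot t=\frac12t(1-t)\Phi'(t)$.

**Lemma 1.** *In a two-group problem, let $0<t<1$. If $\Phi'(t)\ge0$ there is an equilibrium $t'\ge t$. If $\Phi'(t)\le0$ there is an equilibrium $t'\le t$.*

*Proof.* In the first case take the first zero of $\Phi'$ in $[t,1]$, or $t'=1$ if there is none. This is the limit of the replicator trajectory from $t$. The second case is symmetric. ∎

### The three reward schemes

We first show that every problem has an allocation that is never strictly wrong and usually has a margin of order at least $n^{-1/2}$. The argument adapts the head–tail decomposition and extreme-point methods used for threshold functions [10, 11].

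**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ such that every problem with $n$ factors has an allocation $\rho^*$ with $Y\rho^*\!\cdot x\ge0$ for all $x$, and*

$$P\big(|\rho^*\!\cdot x|<c(\varepsilon)/\sqrt n\big)\le\varepsilon.$$

*Proof.* Assume $\beta_1\ge\dots\ge\beta_n>0$, and put $L=\lceil\varepsilon^{-2}\rceil$. For $n\le L$ there are finitely many outcome functions, each with an allocation whose margin is always positive. So assume $n>L$.

Rescale so that $\sum_{i>L}\beta_i=1$, and write $h(x)=\sum_{i\le L}\beta_ix_i$. Consider the vectors $u\in\mathbb R^L$ that have all $u_i\ge\beta_{L+1}$ and satisfy, for every $x\in\{-1,1\}^L$,

$$u\cdot x=h(x)\ \text{ if }|h(x)|\le1,\qquad \operatorname{sign}(h(x))\,u\cdot x\ge1\ \text{ otherwise}.$$

This polyhedron contains $(\beta_1,\dots,\beta_L)$ and contains no line, so it has a vertex $u$. Its constraints have coefficients in $\{0,\pm1\}$ and right-hand sides in $[-1,1]$. Cramer's rule gives $u_i\le L!$.

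Put $v=(u,\beta_{L+1},\dots,\beta_n)$. If $|h|\le1$ then $v\cdot x=\psi$. Otherwise $Y=\operatorname{sign}h$ and $Yv\cdot x\ge1-1=0$.

Let $t=\varepsilon/(3\sqrt n)$. If $\beta_{L+1}\ge t$, then (F3) gives $P(|v\cdot x|<t)\le\varepsilon$. Otherwise the coefficients beyond $L$ are all below $t$ and have Euclidean norm at least $n^{-1/2}$. Conditioning on the first $L$ factors and applying (F1) gives the same bound. Take $\rho^*=v/\|v\|_1$, noting that $\|v\|_1\le L\cdot L!+1$. ∎

*Proof of Theorem 1.* Suppose that

$$f\ge0\text{ on }[-1,1],\qquad f\ge1\text{ on }[-1,0],\qquad mf(m)\le\Delta\text{ on }[0,1].\tag{1}$$

At an equilibrium $\rho$ of a problem with at most $n$ factors,

$$\Delta\ge\mathbb E[mf(m)]=\rho\cdot g\ge\rho^*\!\cdot g=\mathbb E\big[f(m)\,|\rho^*\!\cdot x|\big]\ge\frac{c(\varepsilon)}{\sqrt n}\big(P(m\le0)-\varepsilon\big).$$

Hence $1-C\le\varepsilon+\Delta\sqrt n/c(\varepsilon)$. It remains to check (1).

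For sampled minority rewards, $f$ is decreasing and $f(0)\ge1/4$. Hoeffding's inequality gives $f(m)\le e^{-km^2/2}$ for $m\ge0$. So $4f$ satisfies (1) with $\Delta=4/\sqrt k$.

For lone-dissenter rewards, $2^kf(m)=(1-m)^k$ satisfies (1) with $\Delta=1/k$.

For Chebyshev rewards, $|T_{k+1}|\le1$ on $[-1,1]$. For $y\ge0$, convexity gives $T_{k+1}(1+y)\ge1+(k+1)^2y$. So (1) holds with $\Delta=(k+1)^{-2}$.

Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### Collective accuracy under fair schemes

*Proof of Theorem 2.* Put $\tilde\beta=\beta/\|\beta\|_2$. With probability tending to one, $\|\tilde\beta\|_\infty\le2/\sqrt n$, and every interval of length $\ell$ contains at most $\ell n+n^{2/3}$ of the $\beta_i$. These follow from the law of large numbers and the Dvoretzky–Kiefer–Wolfowitz inequality. Fix such a $\beta$.

*Step 1: the predictive value of a factor.* Let $c_i=\mathbb E[Yx_i]$. We recall a standard estimate (see [8]). Since $c_i=P(|\psi-\beta_ix_i|<\beta_i)$, (F1) gives $\|c\|_\infty=O(n^{-1/2})$. By (F2),

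$$c\cdot\tilde\beta=\mathbb E|\tilde\beta\cdot x|=\kappa+O(n^{-1/2}),\qquad \|c\|_2^2\le\mathbb E|c\cdot x|\le\kappa\|c\|_2+O(n^{-1/2}).$$

Thus $\|c\|_2\le\kappa+O(n^{-1/2})$, and expanding the square gives

$$\|c-\kappa\tilde\beta\|_2^2=O(n^{-1/2}).\tag{2}$$

*Step 2: the effect of the peers.* Let $s$ be the number of attended factors, and suppose for now that $s\ge2$. Put

$$L=\min\{k,\sqrt{2k\ln2B}\}\ge\sqrt k,\qquad\lambda=L/\sqrt n.$$

We may assume $\lambda^2\le1/8$, since otherwise the claim is trivial. In particular $k\le n/8$.

Let $J$ be the set of factors attended by the sampled peers, and let $v$ be the number of peers voting $+1$. Put $w=(b_v+b_{k-v})/2$ and $w'=(b_v-b_{k-v})/2$. Fairness gives $|w'|\le w$, and

$$g_i=\mathbb E[(wY+w')x_i].$$

The mean $\bar w=\mathbb Ew$ is the denominator of $B$. It is positive, because every value of $v$ is possible when $s\ge2$. For sampled minority rewards, $w=1/2$ unless the peers tie. A tie has probability at most $1/2$, so $B\le4$.

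For any fixed numbers $a_i\in[-1,1]$, the sum $S=\sum_{i\in J}a_ix_i$ satisfies

$$\mathbb E[w|S|]\le L\bar w.\tag{3}$$

Indeed $|S|\le k$. Also $w\le B\bar w$, so Jensen's inequality gives, for all $u>0$,

$$\exp\big(u\,\mathbb E[w|S|]/\bar w\big)\le B\,\mathbb Ee^{u|S|}\le2Be^{ku^2/2}.$$

Optimising $u$ proves (3).

Split $g_i=g_i^{\rm in}+g_i^{\rm out}$ according to whether $i\in J$. Taking $a_i=\operatorname{sign}g_i^{\rm in}$ in (3) gives $\|g^{\rm in}\|_1\le2L\bar w$.

Let $Y^J$ be the function obtained from $Y$ by freezing the factors in $J$ at their observed values. Let $c^J$ be its vector of correlations with the factors, so that $c_i^J=0$ for $i\in J$. Conditioning on the peers' factors and votes gives $g^{\rm out}=\mathbb E[wc^J]$.

The part of $\tilde\beta\cdot x$ outside $J$ has variance at least $1/2$. For a fresh input $x'$, Bessel's inequality and (F1) therefore give

$$\|c^J-c\|_2^2\le4P_{x'}\big(Y^J(x')\ne Y(x')\big)=O\Big(\Big|\sum_{i\in J}\tilde\beta_ix_i\Big|+\sqrt{k/n}\Big).$$

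By Jensen's inequality and (3), $\|g^{\rm out}/\bar w-c\|_2^2=O(\lambda)$. Together with (2), this shows

$$g/\bar w=\kappa\tilde\beta+e+e',\qquad\|e\|_2^2=O(\lambda),\qquad\|e'\|_1\le2L.\tag{4}$$

*Step 3: few factors are attended.* Put $\phi=s/n$. At equilibrium, $g_i/\bar w$ has a common value $\mu$ on attended factors. Let $A$ be the set of attended factors with $|e_i'|\le4L/s$, so that $|A|\ge s/2$. By (4),

$$\sum_{i\in A}(\kappa\tilde\beta_i-\mu)^2=O(\lambda+\lambda^2/\phi).$$

Suppose $s\ge8n^{2/3}$. An interval of length $\phi/8$ then holds at most $s/4$ coefficients. So at least $s/4$ indices in $A$ have $\beta_i$ at distance at least $\phi/16$ from $\mu\|\beta\|_2/\kappa$. As $\|\beta\|_2^2\le n$, the sum is $\Omega(\phi^3)$. Hence $\phi=O(\lambda^{1/3})$.

The same bound holds if $s<8n^{2/3}$, including $s=1$, because $\lambda\ge n^{-1/2}$.

*Step 4: accuracy.* We may assume $\phi\le1/8$. Condition on the attended factors, and let $a$ be their contribution to $\tilde\beta\cdot x$. By (F1), the conditional mean of $Y$ has magnitude $O(|a|+n^{-1/2})$. The vote depends only on these factors, and $\mathbb E|a|\le2\sqrt\phi$. Therefore $C\le\frac12+O(\sqrt\phi)=\frac12+O(\lambda^{1/6})$. ∎

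### Random problems of known size

Take $k=1$ and $f(m)=a-m$, where $a=\sqrt{2\pi/(3n)}$. Then $g=ac-\rho$, so the unique equilibrium is the Euclidean projection of $ac$ onto the simplex.

For a random problem, (2) and the law of large numbers place $ac$ within $o(n^{-1/2})$ of $\beta/\|\beta\|_1$, in probability. Projection does not increase this distance. Chebyshev's inequality and (F1) then give $C\to1$ in probability. So Theorem 4 has no analogue for random problems of known size.

## Supplementary Information

## Mathematical analysis of the fourth-root barrier

Both proofs turn the absence of poor equilibria into a bound on a polynomial, in the spirit of the polynomial method [12]. Since payments are unrestricted, there is no fixed bound to start from. We first find a scale at which the polynomial can be compared with one of its own coefficients. This is the maximal-term idea from the theory of entire functions. The obstruction we reach is a finite form of Wiman's theorem that a non-constant entire function of order below $1/2$ is unbounded on every ray [13].

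We use two published inequalities for a real polynomial $q$ of degree at most $D$.

- **Bernstein** [14]. If $|q|\le M$ on $[a,b]$, then for complex $\zeta$,
$$|q(\zeta)|\le M\exp\Big(D\operatorname{arcosh}\frac{|\zeta-a|+|\zeta-b|}{b-a}\Big).$$
- **Coppersmith–Rivlin** [15]. If $|q|\le M$ at $\ell+1$ equally spaced points, with $\ell\ge D$, then $|q|\le C_0Me^{C_0D^2/\ell}$ on the interval they span. Here $C_0$ is an absolute constant.

### Choosing a scale

We may assume $0<\alpha<1/4$. If $f\equiv0$, every allocation is an equilibrium, and both theorems follow by taking $Y=x_1$ with all attention on $x_2$. So assume $f\not\equiv0$.

Fix $p\in(2,3]$ and $\gamma>0$ with $p\alpha<\frac12-2\gamma$, and put

$$\delta=n^{-1/2+2\gamma}.$$

Then $\delta(k+1)^p\to0$. All limits below are uniform over schemes with $k\le n^\alpha$.

Let $h(y)=\sum_ja_jy^j$ be either $f$ or $F$, and put $\bar h(y)=\sum_j|a_j|y^j$. Rescale the rewards so that

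$$\max_j|a_j|\,\delta^j(j!)^p=1,$$

and let $d\le k+1$ attain the maximum. For $y\ge0$,

$$\bar h(y)\le\sum_j\Big(\frac{(y/\delta)^{j/p}}{j!}\Big)^p\le\exp\big(3(y/\delta)^{1/p}\big).\tag{5}$$

When $d\ge1$, put $r=\delta d^p$. Then

$$\bar h(y)\le\exp\big(3d\,(y/r)^{1/p}\big),\qquad|a_d|r^d\ge1.\tag{6}$$

For an integer constant $\Lambda\ge3$, to be chosen, define

$$t_0=\Lambda^{p-2}r,\qquad t_1=\Lambda^pr,\qquad D=6\Lambda d.$$

Note that $t_1\to0$. For $j>D$ we have $|a_j|(2t_1)^j\le2^j(e\Lambda d/j)^{pj}\le2^{-j}$, so

$$\sum_{j>D}|a_j|(2t_1)^j\le1.\tag{7}$$

**Lemma 3.** *If $q(y)=\sum_{j\le D}q_jy^j$ satisfies $|q|\le M$ on $[t_0,t_1]$, then*

$$|q_d|r^d\le Me^{18d}\Lambda^{-(p-2)d}.$$

*Proof.* On the circle $|\zeta|=t_0$, the ratio in Bernstein's inequality is at most $1+4/(\Lambda^2-1)\le\cosh(3/\Lambda)$. So $|q(\zeta)|\le Me^{18d}$ there. Cauchy's estimate gives $|q_d|t_0^d\le Me^{18d}$. ∎

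The last factor in Lemma 3 can be made small because $p>2$. This is where $\alpha<1/4$ is used.

### Schemes that are fair on average

*Proof of Theorem 3.* Take $h=f$, and assume $\varepsilon<1$. Put $K=18/\varepsilon$ and $\eta=\gamma/(4\ln K)$.

It suffices to find a problem with at most $n$ factors. Indeed $\sum_i\beta_ig_i=\mathbb E[f(m)|\psi|]\ge0$, so $\max_ig_i\ge0$. An unattended factor with coefficient zero has $g_i=0$, and adding it preserves an equilibrium.

**Case 1: $d\ge\eta\ln n$.** We show that the population can ignore one decisive factor. Choose $\Lambda$ with $\Lambda^{p-2}>e^{31+2/\eta}$.

Let $H$ be the least odd integer with $H\ge d/t_1^2$. For large $n$,

$$H\le2d/t_1^2,\qquad H\le\delta^{-2}+2\le n-1.$$

Let $X$ be the mean of $H$ factors, and let $x_0$ be one further factor. Choose an irrational $a$ between $(\varepsilon H)^{-1/2}$ and twice that value, and set

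$$Y=\operatorname{sign}(X+ax_0).$$

Spread all attention evenly over the $H$ factors. By Chebyshev's inequality,

$$C=\tfrac12+\tfrac12P(|X|>a)\le\tfrac12+\tfrac\varepsilon2.$$

Suppose this allocation is not an equilibrium. Then

$$\mathbb E[f(YX)YX]<\mathbb E[f(YX)Yx_0].$$

On $|X|>a$ we have $Y=\operatorname{sign}X$, so this event contributes zero to the right-hand side. Since $d\to\infty$, eventually $a\le2\Lambda^pr/\sqrt{\varepsilon d}\le r$. By (6), $|f|\le e^{3d}$ on $[-a,a]$. It follows that

$$\mathbb E\big[f(|X|)\,|X|\,\mathbf 1\{|X|>a\}\big]\le2e^{3d}.\tag{8}$$

Every possible value $y\in(0,2t_1]$ of $X$ satisfies $y\ge1/n$. The entropy bound for binomial coefficients gives

$$P(X=y)\ge\frac{e^{-Hy^2}}{H+1}\ge\frac{e^{-8d}}n.$$

All terms in (8) are non-negative. Hence $0\le f(y)\le2n^2e^{11d}$ at each such $y>a$. The same bound already holds for $y\le a$.

These points have spacing $2/H\le2t_1^2$. For large $n$ they span an interval containing $[t_0,t_1]$, with $\ell\ge d/(2t_1)\ge D$ gaps. In particular $D^2/\ell\le72\Lambda^2t_1d=o(d)$.

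Let $q$ be $f$ truncated at degree $D$. By (7) and the Coppersmith–Rivlin inequality, for large $n$,

$$|q|\le e^d(2n^2e^{11d}+1)\le e^{(13+2/\eta)d}\quad\text{on }[t_0,t_1].$$

Lemma 3 and (6) now give $1\le e^{(31+2/\eta)d}\Lambda^{-(p-2)d}$, contradicting the choice of $\Lambda$. So the allocation is an equilibrium.

**Case 2: $d<\eta\ln n$.** We show that one weak factor can control the vote.

For $0<y\le\delta$, let $j(y)$ be the least index maximising $|a_j|y^j$. It is non-decreasing in $y$, and the normalisation gives $j(y)\le d$. So it takes the same value $j$ at two consecutive members of the sequence $\delta K^{-2i}$, $i=0,\dots,d+1$. Their geometric mean $t$ satisfies

$$|a_l|t^l\le K^{-|l-j|}|a_j|t^j\quad\text{for all }l.\tag{9}$$

For large $n$, we also have $n^{-1/2+\gamma}\le t\le\delta$.

By (9), term $j$ determines the signs of $f(t)$ and $f(-t)$. As $f\ge0$, the index $j$ is even and $a_j>0$. Put $\mu=a_jt^j$. Then

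$$\mu\ge(t/\delta)^d(d!)^{-p}\ge e^{-O(\ln^2n)}.$$

If $|y-t|\le t/\ln^2n$, then $(y/t)^j=1+o(1)$. The other terms of $f(\pm y)$ have total magnitude at most $2\sum_{i\ge1}(2/K)^i\le5/K$ times that of term $j$. So for large $n$,

$$|f(\pm y)-\mu|\le6\mu/K=\varepsilon\mu/3.\tag{10}$$

Let $Z$ be the mean of $n-1$ factors and $x_0$ the remaining factor. By the central limit theorem, we can choose an irrational $a>0$ with $P(|Z|<a)=\varepsilon+o(1)$. Set

$$Y=\operatorname{sign}(ax_0+Z),$$

so that $\mathbb E[Yx_0]=\varepsilon+o(1)$. With attention $t$ on $x_0$,

$$\Phi'(t)=\mathbb E\big[f\big(Y(tx_0+(1-t)Z)\big)\,Y(x_0-Z)\big].$$

The event $|Z|>t/\ln^2n$ has probability at most $2e^{-n^\gamma}$ for large $n$. By (5),

$$\mathbb E\bar f(\delta+|Z|)^2\le\mathbb Ee^{6+6|Z|/\delta}=O(1).$$

By Cauchy–Schwarz, this event contributes $o(\mu)$ to $\Phi'(t)$. Outside it (10) applies, giving

$$\Phi'(t)\ge\mu\big(\varepsilon-\varepsilon/3-o(1)\big)>0.$$

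Lemma 1 supplies an equilibrium $t'\ge t$. There the collective prediction equals $x_0$ whenever $|Z|<t$. Hence $C\le\frac12+\frac\varepsilon2+o(1)$. ∎

### Arbitrary schemes

If $f$ changes sign, the terms in (8) can cancel. We instead use two problems that must push attention in opposite directions, although their potentials $\Phi$ are close. This forces both potentials to be nearly constant on an interval. We then vary the number of factors and use Richardson extrapolation to isolate the coefficient $a_d$.

*Proof of Theorem 4.* Take $h=F$. Since $F(0)=0$, we have $d\ge1$. Choose $\Lambda$ with $\Lambda^{p-2}\ge e^{33}$, and put $\theta=e^{-3\Lambda-11}$. These constants depend only on $\alpha$.

**Step 1: two problems.** Let $H\in\{d,d+1\}$ be odd, and let $N$ be any of the numbers

$$N_i=(d+i)\big\lceil(\theta r)^{-2}\big\rceil,\qquad i=0,\dots,d.$$

For large $n$, we have $d/(\theta r)^2\le N\le4d/(\theta r)^2$. Thus $N\to\infty$, and

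$$H+N\le k+2+4(\theta\delta)^{-2}\le n.$$

Let $X$ and $Z$ be the means of two disjoint groups of $H$ and $N$ factors. Choose an irrational $\tau\in[r,2r]$, and define

$$Y_+=\operatorname{sign}X,\qquad Y_-=\operatorname{sign}(\tau X+Z).$$

With attention $t$ on the first group, the vote is $V_t=tX+(1-t)Z$. Write $\Phi_\pm(t)=\mathbb EF(Y_\pm V_t)$.

**Step 2: inaccurate allocations.** Put

$$\xi=\sqrt H\,|X|,\qquad\chi=\sqrt H\,Z\operatorname{sign}(X)/r.$$

These variables are independent. Since $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$, the Paley–Zygmund and Chebyshev inequalities give $P(\frac12\le\xi\le4)\ge\frac3{16}-\frac1{16}=\frac18$.

The standard deviation of $\chi$ lies in $[\theta/2,2\theta]$. By the central limit theorem, the probability that $\chi$ lies in a fixed open interval is eventually bounded below by a positive constant, depending only on the interval and $\theta$.

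Suppose that $\frac12\le\xi\le4$, and that $n$ is large enough for $t_1\le\frac12$.

- If $\chi<-8\Lambda^p$ and $t\le t_1$, then $V_t$ has the opposite sign to $X$. The vote is wrong for $Y_+$.
- If $-16<\chi<-8$ and $t\ge t_0$, then $Y_-=-\operatorname{sign}X$. Since $t_0\ge32r$, the vote has the sign of $X$, and is wrong for $Y_-$.

There is therefore an $\varepsilon(\alpha)>0$ such that the error is at least $\varepsilon(\alpha)$ for $Y_+$ whenever $t\le t_1$, and for $Y_-$ whenever $t\ge t_0$.

Suppose, for a contradiction, that none of these allocations is an equilibrium, for any of the $N_i$. By Lemma 1, $\Phi_+$ is then increasing on $[t_0,t_1]$ and $\Phi_-$ is decreasing there.

**Step 3: the potentials are close.** Put $W=|Z|/(\theta r)$. For $u\ge0$,

$$\mathbb Ee^{uW}\le2e^{u^2/(2d)}.\tag{11}$$

If $Y_+\ne Y_-$, then $|X|\le|Z|/r$. For $t\le t_1$ this implies $|V_t|\le(\Lambda^p+1)|Z|\le rW$. By (6) and (11),

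$$|\Phi_+(t)-\Phi_-(t)|\le2\,\mathbb E\bar F(rW)\le2\,\mathbb Ee^{3d(1+W)}\le4e^{8d}.$$

The opposite monotonicities now give

$$0\le\Phi_+(t)-\Phi_+(t_0)\le8e^{8d}\qquad(t_0\le t\le t_1).\tag{12}$$

**Step 4: removing the second group.** Fix $t\in[t_0,t_1]$ and put

$$G(y)=\mathbb EF\big(t|X|+(1-t)y\big)=\sum_lG_ly^l.$$

By the symmetry of $Z$, we have $\Phi_+(t)=\mathbb EG(Z)$. Also $\sum_l|G_l|y^l\le\bar F(t_1+y)$ for $y\ge0$.

Let $R(y)=\sum_{l>d}G_ly^l$. For $l>d$ we have $|y|^l\le(|y|/r)^d(r+|y|)^l$. Hence

$$|R(Z)|\le(\theta W)^d\,\bar F(t_1+r+|Z|)\le\theta^de^{dW}e^{3d(\Lambda+1+W)}.$$

By (11) and the choice of $\theta$,

$$\mathbb E|R(Z)|\le2\theta^de^{(3\Lambda+11)d}=2.\tag{13}$$

For $1\le l\le d$, the moment $\mathbb E(NZ)^l$ is a polynomial in $N$ of degree at most $l/2$. So $\mathbb EZ^l$ is a polynomial in $1/N$ of degree at most $d$, with zero constant term. Consequently $\Phi_+(t)-\mathbb ER(Z)$ is a polynomial in $1/N$ of degree at most $d$, with constant term $G(0)$.

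Lagrange interpolation at the points $1/N_i$ gives

$$G(0)=\sum_{i=0}^d\omega_i\,\big[\Phi_+(t)-\mathbb ER(Z)\big]_{N=N_i},\qquad\omega_i=\prod_{\substack{0\le l\le d\\ l\ne i}}\frac{d+i}{i-l}.\tag{14}$$

The weights do not depend on $t$, and

$$\sum_i|\omega_i|\le\sum_i\frac{(2d)^d}{i!\,(d-i)!}\le(4e)^d.$$

As a function of $t$, the value $G(0)$ is the polynomial

$$Q(t)=\mathbb EF(t|X|)=\sum_ja_j\,\mathbb E|X|^j\,t^j.$$

Combining (12), (13) and (14),

$$|Q(t)-Q(t_0)|\le(4e)^d(8e^{8d}+4)\le e^{13d}\qquad(t_0\le t\le t_1).$$

**Step 5: the contradiction.** Let $q$ be $Q-Q(t_0)$ truncated at degree $D$. By (7), $|q|\le e^{14d}$ on $[t_0,t_1]$. Its coefficient of degree $d$ is $q_d=a_d\,\mathbb E|X|^d$, and

$$\mathbb E|X|^d\ge P(|X|=1)=2^{1-H}\ge2^{-d}.$$

By (6) and Lemma 3,

$$2^{-d}\le|q_d|r^d\le e^{32d}\Lambda^{-(p-2)d}\le e^{-d}.$$

This is impossible for $d\ge1$. So one of the inaccurate allocations in Step 2 is an equilibrium. ∎
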